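\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof: }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{When Does Timely Updating with Intermittent Energy and Data Need a Timer?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An energy harvesting sensor with a finite battery and a one-packet buffer is studied. Energy and data arrive as independent Poisson processes, and each packet can be sent once over an erasure channel with feedback. The threshold policies proposed for this system hold a packet until a {\it timer} expires. We ask whether anything is lost by transmitting only at the instants when energy or data arrives. If the penalty on the age-of-information (AoI) is concave, which includes the AoI itself, nothing is lost for a single source, or for any number of equal-rate sources under maximum-age-first (MAF) scheduling. This holds for every battery size and erasure probability, and the monotone structure of an optimal causal policy is derived. Concavity, equal rates and MAF scheduling are each needed for this conclusion. Without erasures and at suitable rates, a timer strictly helps one source with a battery of at least two units under {\it every} non-concave penalty that is continuous, strictly increasing and polynomially bounded. With linear AoI and a unit battery, it can strictly help two unequal sources under MAF, and five or more equal-rate sources whose scheduling is optimized. For the probability of missing a deadline, the gain is unbounded as the data rate and the battery grow.
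\end{abstract}

\section{Introduction}

A sensor that lives on harvested energy often keeps its destination fresher, in terms of the {\it age-of-information} (AoI) \cite{kaul}, by not transmitting as early as it can. When samples can be taken at will, the best time to transmit is set by a clock. Daniel and Arafa \cite{source} carried this idea to a sensor whose data, like its energy, arrives at random. Once their sensor has both, it holds the packet until a threshold time has passed since its last attempt. They evaluate this policy in closed form, and leave the optimal policy open.

Such a policy does two things. It declines to send a packet, and it later sends that same packet although nothing has arrived in between. We ask whether the second is ever useful. Call a policy {\it arrival-driven} if it transmits only at arrival instants. It may read time-stamps, but it never wakes itself up. Memorylessness does not settle the question, because the ages keep growing between arrivals. Our answers are as follows.
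\begin{enumerate}
\item For a concave age penalty, an arrival-driven policy is optimal among all causal policies, for every battery size and erasure probability. This holds for one source (Theorem~\ref{thm:one}) and for equal-rate sources under maximum-age-first (MAF) scheduling (Theorem~\ref{thm:maf}). For one source, the optimal policy sends a packet if the AoI reduction it offers exceeds a threshold. The threshold is nonincreasing in the stored energy and {\it nondecreasing} as the packet waits. For one source, a unit battery and linear AoI, no waiting policy of \cite{source} is optimal at any rates (Corollary~\ref{cor}).
\item Among continuous, strictly increasing, polynomially bounded penalties, the concave ones are exactly those for which a single source never needs a timer (Theorems~\ref{thm:one} and~\ref{thm:converse}). For a deadline penalty and a large battery, the gain from a timer can be exponential in the data rate (Proposition~\ref{prop}).
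\item With linear AoI, a unit battery and no erasures, there are rates at which a timer is needed by two unequal sources under MAF, and by $N\geq5$ equal-rate sources under optimized scheduling (Theorem~\ref{thm:multi}).
\end{enumerate}

\noindent{\bf Related Works.} The benefit of waiting under general age penalties is studied in \cite{sun}. With harvested energy and sampling at will, threshold timers are optimal \cite{wu,arafa-finite,bacinoglu}. In particular, \cite{bacinoglu} proves, without erasures, that the thresholds are monotone in the battery level. Erasures and multiple sources are added in \cite{arafa-erasure} for a unit battery. With exogenous data, \cite{zou,source} evaluate timer policies and \cite{abd} evaluates fixed queueing disciplines.

The closest result to ours is due to Saurav and Vaze \cite{saurav}. For one source, linear AoI and a fixed price per transmission, they show that a packet should be sent on arrival or never. Thresholds on the AoI reduction appear in \cite{ji} under an average resource constraint. With a finite battery, a packet may have to wait for energy, and the price of energy depends on the battery level and on the ages. Most of our work lies in controlling that dependence. We use two standard methods, vanishing discounts \cite{hll} and the propagation of inequalities through value iteration \cite{koole}.

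\section{System Model and Problem Formulation}

We use the model of \cite{source}, with a general battery size and penalty. Source $j\in\{1,\dots,N\}$ generates packets at rate $\lambda_{d,j}$, and energy units arrive at rate $\lambda_e$, all as independent Poisson processes. The battery stores $B\geq1$ units and the buffer stores one packet. A transmission is instantaneous and consumes one unit and the packet. It is erased with probability $q<1$, independently of everything else, and the sensor learns the outcome. We write $p=1-q$. An arrival is stored or lost before any transmission at the same instant.

Under {\it MAF scheduling}, only packets of the source with the largest AoI enter the buffer, each replacing its predecessor. The sources are then served cyclically. Under {\it free scheduling}, any packet may enter, and the sensor chooses which one to keep if the buffer is occupied. For $N=1$ the newest packet is kept.

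Let $a_j(t)$ be the AoI of source $j$. Except in Proposition~\ref{prop}, the penalty $f$ is continuous, strictly increasing and polynomially bounded, with $f(0)=0$. The cost of a policy is
\begin{align}
J=\limsup_{T\to\infty}\frac1T\,\E\int_0^Tc\,dt,\qquad c=\sum_{j=1}^Nf(a_j(t)).
\end{align}
For the given scheduling, let $J^*$ be the infimum of $J$ over all causal policies, and $J^A$ its infimum over arrival-driven policies. We say that {\it a timer is needed} if $J^*<J^A$.

A state $z$ consists of a {\it configuration} and {\it ages}. The configuration is the battery level, the source of the buffered packet if any, and under MAF the source being served. The ages are the AoIs and the age of the buffered packet. We write $|z|$ for the largest age, and $z+t$ for the state with all ages increased by $t$. The total arrival rate is $\nu$, and $K$ denotes constants that may change from line to line. We first solve the arrival-driven problem.

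\begin{lemma}\label{lem:acoe}
Let $g=J^A$. There is a continuous $H\geq0$, nondecreasing in the ages and nonincreasing in the battery level, such that
\begin{align}\label{eq:acoe}
H(z)=\E\Big[\int_0^{t_1}(c(z+t)-g)\,dt+V\Big].
\end{align}
Here $t_1$ is the next arrival time, and $V$ is the least expected value of $H$ that an action at that arrival can produce. Further, $H(z_0)=0$ for some $z_0$ with $|z_0|=0$, and
\begin{align}\label{eq:bounds}
g\leq N\,\E f(\xi/\nu),\qquad H(z)\leq N\,\E\int_0^{\xi/\nu}f(|z|+t)\,dt+\frac{3g}{\nu}.
\end{align}
The variable $\xi$ has geometric tails, and its law depends only on $N$, $B$, $q$ and the ratios of the rates.
\end{lemma}

\begin{Proof}
Let $H_\alpha(z)$ be the least arrival-driven cost from $z$ under discount rate $\alpha$. Costs are nonnegative and actions are finitely many, so $H_\alpha$ is the limit of value iteration from zero and solves the discounted optimality equation. A sensor with smaller ages or more energy can imitate any policy, so $H_\alpha$ is monotone. Its minimum $m_\alpha$ is thus attained at a state $z_0$ with zero ages, which we may fix along a sequence $\alpha\to0$. For $h_\alpha=H_\alpha-m_\alpha$, the optimality equation gives
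\begin{align}\label{eq:flow}
h_\alpha(z+s)\leq e^{(\nu+\alpha)s}\big(h_\alpha(z)+\alpha m_\alpha s\big),\qquad s\geq0.
\end{align}

Consider choosing actions uniformly at random. Whatever the past, a window of length $1/\nu$ then ends in the configuration of $z_0$, with all ages at most $1/\nu$, with probability at least some $\rho>0$. This $\rho$ depends only on the listed parameters. Let $\xi-1$ be geometric on $\{1,2,\dots\}$ with parameter $\rho$. Looking back to the last such window gives $\limsup\alpha m_\alpha\leq N\E f(\xi/\nu)$. Running this policy until the first such window gives
\[
h_\alpha(z)\leq N\,\E\int_0^{\xi/\nu}f(|z|+t)\,dt+h_\alpha(z_0+1/\nu),
\]
and the last term is at most $e^{1+\alpha/\nu}\alpha m_\alpha/\nu$ by (\ref{eq:flow}).

By (\ref{eq:flow}) and monotonicity, the $h_\alpha$ are locally equicontinuous. Along a subsequence, $h_\alpha\to H$ and $\alpha m_\alpha$ converges to some $g$. Then (\ref{eq:bounds}) holds, and (\ref{eq:acoe}) follows by dominated convergence. By the Abelian theorem, every arrival-driven policy has $J\geq g$. Identity (\ref{eq:id}) below, which uses only (\ref{eq:acoe}), shows that taking minimizing actions gives $J\leq g$. Hence $g=J^A$.
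\end{Proof}

Let $\pi$ be the policy that takes minimizing actions at arrivals, and holds the packet in case of a tie. For a state with energy and a packet, define the {\it advantage of sending}
\[
A(z)=H(z)-\E[H\text{ just after a transmission from }z].
\]
For any causal policy and bounded stopping time $T$, Dynkin's formula and (\ref{eq:acoe}) give
\begin{align}\label{eq:id}
\E\int_0^T(c-g)\,dt=H(z(0))-\E H(z(T))+\E\sum_kr_k-\E\sum_lA(z(l^-)).
\end{align}
The first sum is over arrivals up to $T$, and $r_k\geq0$ is the excess of the chosen action over the minimum. The second is over the times $l\leq T$ of transmissions between arrivals.

Call a set $O$ {\it recurrent} if, for some $T_0,\rho>0$ and every initial state, with probability at least $\rho$ the action of $\pi$ at some arrival before $T_0$ leaves the state in $O$.

\begin{lemma}\label{lem:test}
If $A(z+\tau)\geq\eta$ on a recurrent set $O$ for some $\tau,\eta>0$, then a timer is needed.
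\end{lemma}

\begin{Proof}
Follow $\pi$ at arrivals. When this leaves the state in $O$, transmit $\tau$ later unless an arrival comes first. At the start of a window of length $T_0+\tau$, either a timer is pending, or the policy agrees with $\pi$ until one is set. So a timer fires in each window with probability at least $\rho e^{-\nu\tau}$. All $r_k$ vanish, and (\ref{eq:id}) gives $J\leq g-\eta\rho e^{-\nu\tau}/(T_0+\tau)$.
\end{Proof}

\section{The Single Source Case}\label{sec:single}

Let $N=1$, $\lambda=\lambda_{d,1}$ and $\mu=\lambda_e$. At battery level $b$ and AoI $a$, write $G_b(a)$ for $H$ when the buffer is empty, and $H_b(a,x)$ when it holds a packet of age $x\leq a$. Let $a^x$ denote the AoI after that packet is delivered. Here $a^x=x$, but the notation will let Section~\ref{sec:multi} reuse the proofs. Define
\[
U_x\psi(a)=p\psi(a^x)+q\psi(a),\qquad I[\psi](a,x)=\int_0^\infty e^{-\nu t}\psi(a+t,x+t)\,dt.
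\]
These operators commute, since $(a+t)^{x+t}=a^x+t$. With $A_0^+=0$, put
\[
A_b=H_b-U_xG_{b-1},\qquad V_b=H_b-A_b^+,\qquad W_b(a)=V_b(a,0),\qquad Y_b=G_b-H_b.
\]
Writing $b'=\min\{b+1,B\}$, equation (\ref{eq:acoe}) becomes
\begin{align}\label{eq:dp}
G_b=I[c-g+\lambda W_b+\mu G_{b'}],\qquad H_b=I[c-g+\lambda W_b+\mu V_{b'}].
\end{align}
The price of the $b$th energy unit is $\nabla\psi_b=\psi_{b-1}-\psi_b$ for $1\leq b\leq B$, and we set $\nabla\psi_{B+1}=0$. We say that $\psi$ has {\it decreasing increments} if
\[
\psi(a')+\psi(a'')\geq\psi(a)+\psi(a'+a''-a)\quad\text{whenever }a\leq a'\text{ and }a\leq a'',
\]
with all four points in its domain. For continuous functions of a scalar this is concavity.

\begin{lemma}\label{lem:struct}
The following hold at every battery level where the terms are defined.
\begin{enumerate}
\item[(i)] $Y_b\geq0$, $\ 0\leq\nabla G_b\leq\nabla H_b\leq\nabla V_b$, and $\nabla V_{b+1}\leq U_x\nabla G_b$. Also, $A_b\leq A_{b+1}$.
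\item[(ii)] $\nabla G_b$, $\nabla H_b$, $\nabla V_b$, $A_b$ and $Y_b$ are nondecreasing in $a$.
\item[(iii)] If $f$ is concave, then $G_b$, $H_b$ and $V_b$ have decreasing increments in $a$.
\end{enumerate}
\end{lemma}

\begin{Proof}
The claims survive pointwise limits and the subtraction of a common constant. It is therefore enough to prove them along discounted value iteration, which is (\ref{eq:dp}) with $g=0$ and with $\nu+\alpha$ in $I$. The induction hypothesis consists of the claims that do not involve $V$, together with $\nabla H_{b+1}\leq U_x\nabla G_b$. The latter is equivalent to $A_b\leq A_{b+1}$, since
\[
A_{b+1}-A_b=U_x\nabla G_b-\nabla H_{b+1}.
\]
The hypothesis holds for $G=H=0$.

{\it The decision step.} We have $\nabla V_b=\nabla H_b+A_b^+-A_{b-1}^+$. Separating the cases $A_b\leq0$, $A_{b-1}\leq0<A_b$ and $A_{b-1}>0$ gives
\[
\nabla V_b=\operatorname{median}\{\nabla H_b,\ \nabla H_b+A_b,\ U_x\nabla G_{b-1}\},\qquad b\geq2,
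\]
while $\nabla V_1=\nabla H_1+A_1^+$. All these terms are nondecreasing in $a$, so (i) and (ii) hold for $V$. In addition, $G_b-V_b=Y_b+A_b^+$ is nonnegative and nondecreasing in $a$.

For (iii) and $b\geq1$, note that $V_b$ is the minimum of $H_b$ and $S=U_xG_{b-1}$, both of which have decreasing increments. The required inequality is clear if the same one attains the minimum at $a'$ and $a''$. Otherwise, say $H_b$ attains it at $a'$ and $S$ at $a''$. Put $\bar a=a'+a''-a\geq a''$. Suppressing $x$,
\[
H_b(a')+S(a'')=H_b(a')+H_b(a'')-A_b(a'')\geq H_b(a)+H_b(\bar a)-A_b(\bar a)\geq V_b(a)+V_b(\bar a).
\]

{\it The arrival step.} The next iterates, marked by tildes, satisfy
\begin{align}
\nabla\tilde G_b&=I[\lambda\nabla W_b+\mu\nabla G_{b+1}],\qquad \nabla\tilde H_b=I[\lambda\nabla W_b+\mu\nabla V_{b+1}],\label{eq:price}\\
\tilde Y_b&=\mu I[G_{b'}-V_{b'}],\label{eq:Y}\\
\tilde A_b&=I\big[c-U_xc+\lambda(W_b-U_xW_{b-1})+\mu(V_{b'}-U_xG_b)\big].\label{eq:A}
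\end{align}
The first two lines give $\tilde Y_b\geq0$ and $0\leq\nabla\tilde G_b\leq\nabla\tilde H_b$, and show that these three functions are nondecreasing in $a$. The bound $\nabla\tilde H_{b+1}\leq U_x\nabla\tilde G_b$ follows by comparing integrands, since $\nabla V_{b+2}\leq U_x\nabla G_{b+1}$ and
\[
\nabla W_{b+1}\leq U_0\nabla G_b\leq U_x\nabla G_b\leq U_x\nabla W_b.
\]
In (\ref{eq:A}) we have $c-U_xc=p(f(a)-f(x))$, and
\begin{align}
W_b-U_xW_{b-1}&=\min\{A_b(a,0),0\}+U_x(G_{b-1}-W_{b-1})+p\big[G_{b-1}(a^0)-G_{b-1}(a^x)\big],\label{eq:split}\\
V_{b'}-U_xG_b&=\min\{A_{b'},0\}+\mathbf 1_{\{b=B\}}U_x\nabla G_B.\label{eq:energy}
\end{align}
The bracket in (\ref{eq:split}) does not depend on $a$, and all other terms are nondecreasing in $a$. Hence so is $\tilde A_b$. Finally, (iii) is preserved by the sums and shifts in (\ref{eq:dp}).
\end{Proof}

For the solution of (\ref{eq:dp}), identities (\ref{eq:price})--(\ref{eq:energy}) hold without tildes. We will also use the following fact, which is obtained by iterating and using $\mu<\nu$:
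\begin{align}\label{eq:unique}
|\psi|\leq\mu I[|\psi|]\text{ along a ray }\{z+t:t\geq0\},\ \psi\text{ polynomially bounded}\ \Longrightarrow\ \psi=0\text{ on that ray}.
\end{align}

\begin{theorem}\label{thm:one}
Let $N=1$ and let $f$ be concave. For all $B$, $q$ and rates, $J^*=J^A$, and $\pi$ is optimal among all causal policies. At an arrival, $\pi$ sends the buffered packet if and only if $b\geq1$ and
\[
a-x>\theta_b(x),
\]
where $\theta_b(x)\in[0,\infty]$ is nonincreasing in $b$ and nondecreasing in $x$.
\end{theorem}

\begin{Proof}
Call $\psi$ {\it fading} if $\psi(a+t,x+t)$ is nonincreasing in $t$. We show that
\begin{align}\label{eq:key}
e^{-\nu\tau}A_b(a+\tau,x+\tau)\leq A_b(a,x)^+,\qquad\tau\geq0.
\end{align}
For $\psi=G$ or $\psi=W$, write
\[
\psi_b-U_x\psi_{b-1}=p[\psi_b(a)-\psi_b(a^x)]-U_x\nabla\psi_b.
\]
The bracket is fading by Lemma~\ref{lem:struct}(iii), since $a^x\leq a$. The price $U_x\nabla\psi_b$ grows with time by (ii). So the whole expression is fading.

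First let $b=B$, and put $R=G_B-U_xG_{B-1}$, which is fading. Then $A_B=R-Y_B$, and (\ref{eq:Y}) reads
\begin{align}\label{eq:YB}
Y_B=\mu I[\max\{R,Y_B\}].
\end{align}
Since $0\leq\mu I[R^+]\leq(\mu/\nu)R^+$, the function $\mu I[R^+]$ solves (\ref{eq:YB}). It equals $Y_B$ by (\ref{eq:unique}). Hence $A_B$ has the sign of $R$, and $\min\{A_B,0\}=\min\{R,0\}$ is fading. Now index the points of the ray by $t$. If $A_B(\tau)>0$, then $0<R(t)\leq R(0)$ on $[0,\tau]$, and
\[
A_B(0)-e^{-\nu\tau}A_B(\tau)=R(0)-e^{-\nu\tau}R(\tau)-\mu\int_0^\tau e^{-\nu t}R(t)\,dt\geq\frac\lambda\nu(1-e^{-\nu\tau})R(0)\geq0.
\]
This proves (\ref{eq:key}) for $b=B$.

For $b<B$, equations (\ref{eq:A}) and (\ref{eq:energy}) give
\[
A_b=I\big[c-U_xc+\lambda(W_b-U_xW_{b-1})+\mu\min\{A_{b+1},0\}\big].
\]
The term $c-U_xc$ is fading because $f$ is concave. By downward induction on $b$, $A_b$ is fading, which implies (\ref{eq:key}).

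Take any causal policy with $J<\infty$. Between two arrivals it transmits at most once, after a delay $\tau$ determined by its history and randomization. Holding a packet at an arrival in state $z$ contributes $r_k=A(z)^+$ to (\ref{eq:id}). By (\ref{eq:key}), this covers the expected gain $e^{-\nu\tau}A(z+\tau)^+$ of the ensuing timer. With $A^-=\max\{-A,0\}$, we obtain
\begin{align}\label{eq:lower}
\E\int_0^Tc\,dt\geq gT-K-\E H(z(T))+\E\sum_{\text{all transmissions up to }T}A^-,
\end{align}
where $K$ accounts for the time before the first arrival. As $f$ is subadditive, (\ref{eq:bounds}) gives $H\leq K(1+c)$. As $J<\infty$, $\E c$ stays bounded along some sequence $T\to\infty$. Hence $J\geq g$.

Finally, $\pi$ sends on the set $\{A_b>0\}$. By Lemma~\ref{lem:struct} and (\ref{eq:key}), this relatively open set is closed under raising $b$, raising $a$, and lowering $a$ and $x$ by the same amount. It misses the diagonal, since $A_b(x,x)=-Y_b-\nabla G_b\leq0$. This gives the thresholds.
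\end{Proof}

In words, while nothing arrives the held packet can only lose value, and the energy that it would consume can only gain value. A packet that was not worth sending earlier is not worth sending now.

The first part of the next corollary is the analogue, for exogenous data, of the identity between the threshold and the optimal AoI in \cite{wu,arafa-finite,bacinoglu}. The second concerns the policies of \cite{source}. These transmit $w(\max\{e,d\})$ after the previous attempt, where $e$ and $d$ are the times to the next energy and data arrivals and $w(t)\geq t$.

\begin{corollary}\label{cor}
Let $N=1$ and $f(a)=a$. If $q=0$, then $J^*=\theta_B(0)+1/\lambda$. If $B=1$, then for all $q$ and all rates, no waiting function $w$ attains $J^*$.
\end{corollary}

\begin{Proof}
Let $q=0$ and $d\sim\exp(\lambda)$. A full battery stays full until the next packet, so
\[
R(a,0)=(a+1/\lambda-g)/\lambda+\E W_B(a+d)-G_{B-1}(0).
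\]
This is nonpositive at $a=0$ and tends to infinity, so it vanishes at $a=\theta_B(0)$. Beyond that point $W_B=G_{B-1}(0)$. The first claim follows.

Let $B=1$, and suppose that $\nabla G_1$ vanishes somewhere. By (\ref{eq:price}) and Lemma~\ref{lem:struct}, $\nabla W_1$ and $\nabla G_1$ then vanish everywhere. So $R\geq0$ and $A_1\geq0$, and (\ref{eq:dp}) gives
\[
\nabla W_1(a)=H_0(a,0)-U_0G_0(a)=p\,I[a-x+\lambda(W_0(a)-W_0(x))](a,0)\geq pa/\nu,
\]
a contradiction. Therefore $A_1(x,x)\leq-\nabla G_1(x)<0$. For each $M$ there is thus an $\epsilon>0$ such that $A_1\leq-\epsilon$ whenever $x\leq M$ and $a-x\leq\epsilon$.

A waiting policy of finite cost regenerates at deliveries, with cycles of finite mean. Choose $M$ with $P(w(e)\leq M)>0$. With positive probability, a delivered packet has age below $\epsilon/2$, the next packet comes after $d<\min\{e,\epsilon/2\}$, $w(e)\leq M$, and no other packet comes within $M$. So the policy makes transmissions with $A^-\geq\epsilon$ at a positive rate, and (\ref{eq:lower}) gives $J>g$.
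\end{Proof}

We next show that Theorem~\ref{thm:one} holds for no other penalty in our class.

\begin{theorem}\label{thm:converse}
Let $N=1$, $q=0$ and $B\geq2$, and suppose that $f$ is not concave. Then a timer is needed at $\lambda=\mu=n$ for all sufficiently large $n$.
\end{theorem}

\begin{Proof}
Fix $\delta>0$ such that $f$ is not concave on $[\delta,\infty)$. Let $F(a)=\E f(a+d)$ with $d\sim\exp(n)$, so that $F\to f$ pointwise.

By (\ref{eq:bounds}), $g\to0$ and $G_k(0)=o(1/n)$ for all $k$. For $a\geq\delta$, (\ref{eq:dp}) gives $H_b(a,0)\geq(f(\delta)-g)/(2n)$, which exceeds every $G_k(0)$ for large $n$. Thus, whenever $a\geq\delta$ and $b\geq1$, a fresh packet is sent at once and $W_b(a)=G_{b-1}(0)$. In that range $G_b(a)=(F(a)-g)/n+\kappa_b$, where $\kappa_b$ is an average of the values $G_k(0)$ and does not depend on $a$. Since $B\geq2$,
\begin{align}\label{eq:Rexplicit}
nR(x+y,x)=F(x+y)-F(x)-\epsilon\quad(x\geq\delta),\qquad\epsilon=n\nabla G_B(\delta)=o(1).
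\end{align}

We claim that $\epsilon>0$. For $a\geq\delta$, we have $\nabla W_1(a)=H_0(a,0)-G_0(0)>0$ and $\nabla W_{b+1}(a)=\nabla G_b(0)$. Also $\nabla G_b\geq\lambda I[\nabla W_b]$ by (\ref{eq:price}). Induction on $b$ shows that $\nabla G_b>0$ everywhere.

Let $y(x)$ solve $F(x+y)=F(x)+\epsilon$, with $y(x)=\infty$ if there is no solution. Suppose that $y$ is nondecreasing on $[\delta,\infty)$. Interpolate $F$ linearly at the knots $x_0=\delta$, $x_{k+1}=x_k+y(x_k)$, and continue by a constant if there is a last knot. The slopes $\epsilon/y(x_k)$ are nonincreasing, so this gives a concave function within $\epsilon$ of $F$. If that happened for arbitrarily large $n$, then $f$ would be concave on $[\delta,\infty)$. Hence, for large $n$, there are $\delta\leq s_0<s_1$ and $\bar y$ with $y(s_1)<\bar y<y(s_0)$.

Let $z$ be the state with $b=B$ and $(a,x)=(s_0+\bar y,s_0)$. By (\ref{eq:Rexplicit}), $A_B(z)\leq R(z)<0<R(z+s_1-s_0)$. Equation (\ref{eq:YB}) does not require concavity. If $A_B\leq0$ on the whole ray from $z$, it would give $Y_B=0$ there by (\ref{eq:unique}), and so $A_B=R$, a contradiction. Thus $A_B(z+\tau)>0$ for some $\tau$.

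Every small neighborhood of $z$ is recurrent, because the following arrivals have probability bounded below from any state. Energy arrives until the battery is full. Then $B$ packets arrive after gaps in $[\delta,2\delta]$; each is sent at once, and the battery is emptied. One more packet arrives about $\bar y$ later, and $B$ energy units arrive about $s_0$ after that. This packet is held throughout, since $A_b\leq A_B<0$. Lemma~\ref{lem:test} completes the proof.
\end{Proof}

This argument does not measure the gain. For a deadline, a direct argument shows that it can be arbitrarily large.

\begin{proposition}\label{prop}
Let $N=1$, $q=0$, $\mu=3$ and $f(a)=\mathbf 1_{\{a>1\}}$. For every $\lambda$ and all sufficiently large $B$, $J^A\geq e^{\lambda/6}J^*/25$.
\end{proposition}

\begin{Proof}
Transmissions occur at long-term rate at most $3$, so $a(t)>1/6$ at least half of the time. Under an arrival-driven policy, the deadline is then violated at $t+5/6$ if nothing arrives in between. Hence $J^A\geq\frac12e^{-5(\lambda+3)/6}>e^{-5\lambda/6}/25$.

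Now fill the battery, and from then on transmit whenever $a\geq1$, $x<1$ and $b\geq1$. A violation at $t$ requires an empty battery or no packet in $(t-1,t]$. Each transmitted packet was generated after the previous transmission, so three consecutive transmissions span at least one time unit. An empty battery at $t$ therefore requires at most $2s+2-B$ energy arrivals in $(t-s,t]$ for some $s$. Since $\mu>2$, the probability of this tends to zero as $B\to\infty$, uniformly in $t$. Hence $J^*\leq e^{-\lambda}+o(1)$.
\end{Proof}

\section{The Multiple Sources Case}\label{sec:multi}

Under MAF, holding a packet also blocks the other sources, which become more urgent with time. For equal rates, this does not change the answer.

\begin{theorem}\label{thm:maf}
Let $f$ be concave and $\lambda_{d,j}=\lambda$ for all $j$. Under MAF scheduling, $J^*=J^A$ for all $N$, $B$, $q$ and rates. There is an optimal arrival-driven policy whose set of sending states is closed under raising the battery level, raising the sorted AoIs componentwise, and lowering all ages by the same amount.
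\end{theorem}

\begin{Proof}
Packets of sources that are not being served do not change the state, and amount to independent randomization. We do not count them as arrivals here, so $\nu=\lambda+\mu$. The proof of Lemma~\ref{lem:acoe} is unchanged, and the resulting policy is arrival-driven in the original sense too.

Let $a=(a_1\geq\dots\geq a_N)$ be the sorted AoIs. The buffered packet was generated after the last delivery, so $x\leq a_N$ and $a^x=(a_2,\dots,a_N,x)$. With this meaning of $a^x$, equations (\ref{eq:dp})--(\ref{eq:energy}) hold as written. Order vectors componentwise. The map $(a,x)\mapsto a^x$ is linear and nondecreasing, commutes with time shifts, and satisfies $a^x\leq a$. The cost $c$ has decreasing increments. The difference $c-U_xc=p(f(a_1)-f(x))$ is nondecreasing in $a$ and fading.

These are all the facts used for Lemma~\ref{lem:struct} and for (\ref{eq:key})--(\ref{eq:lower}), with one exception: the bracket in (\ref{eq:split}) now depends on $a$. For $a\leq\hat a$, we have $a^0\leq a^x$, $a^0\leq\hat a^0$ and $a^x+\hat a^0-a^0=\hat a^x$. Part (iii) of the induction hypothesis therefore gives
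\[
G_{b-1}(\hat a^0)-G_{b-1}(\hat a^x)\geq G_{b-1}(a^0)-G_{b-1}(a^x).
\]
So the bracket is nondecreasing in $a$, which is all that the induction needs. Optimality follows from (\ref{eq:lower}), and the structure from Lemma~\ref{lem:struct} and (\ref{eq:key}).
\end{Proof}

We now show that equal rates and MAF scheduling cannot be dropped. For the rest of this section $f(a)=a$, $B=1$ and $q=0$, and every arrival counts as an opportunity to transmit.

Start from $z$ at time $0$. Source $j$ is {\it refreshed} at the first time $T_j$ at which it delivers a packet generated after $0$. Its {\it lag} is $[a_j(t)-t]^+$, which changes only at deliveries. Let $\ell(t)$ be the sum of the lags and $\sigma=\max_jT_j$. Define
\[
v(z)=\inf\E\int_0^\sigma\ell\,dt
\]
over arrival-driven policies with $\E\sigma^2<\infty$. This simpler problem determines $H$ up to a bounded error.

\begin{lemma}\label{lem:large}
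We have $H\geq v-g^2/2$ and $H(z)\leq K(1+|z|)$. Every policy as above satisfies
\begin{align}\label{eq:upper}
H(z)\leq\E\int_0^\sigma\ell\,dt+K(1+\E\sigma^2).
\end{align}
Here $K$ depends only on $N$ and on upper bounds for $g$ and for the second moment of the time needed to reach a prescribed configuration. Moreover, there is a finite family of policies, with costs linear in the ages, whose minimum cost is $v$. In particular, $H-v$ is bounded.
\end{lemma}

\begin{Proof}
For $t<\sigma$ we have $\ell+t\leq c\leq\ell+Nt$. Applying (\ref{eq:id}) to $\pi$ at $s=\min\{\sigma,T\}$ gives
\[
H(z)\geq\E\Big[\int_0^s\ell\,dt+\frac{s^2}2-gs\Big].
\]
So $\E\sigma^2<\infty$ under $\pi$, and $H\geq v-g^2/2$. At $z_0$ the same inequality gives $\E\sigma\leq2g$.

By (\ref{eq:bounds}), $H$ grows at most linearly, so (\ref{eq:id}) extends to arrival-driven policies and stopping times with a finite second moment. From $z_0+L$, take the actions that $\pi$ takes from $z_0$. This costs at most $NL\sigma$ more, and the two states agree at $\sigma$. Hence $H(z_0+L)\leq2NgL$. Steering from $z$ to the configuration of $z_0$ gives $H(z)\leq K(1+|z|)$. All ages at time $\sigma$ are at most $\sigma$, so (\ref{eq:upper}) follows from (\ref{eq:id}).

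Finally, $v$ is the value of a stochastic shortest path problem with finitely many states. A state records the configuration, the refreshed sources and the fate of the initial packet. If all initial ages are positive, then $\ell>0$ before $\sigma$, so every stationary policy that may fail to terminate has infinite cost. Under this condition, one of the finitely many terminating deterministic stationary policies is optimal \cite{ssp}. For these, $\sigma$ has exponential tails. The cost of any fixed policy is linear in the initial ages, so the same family suffices when some ages are zero.
\end{Proof}

\begin{lemma}\label{lem:reach}
Assume MAF scheduling, or free scheduling with equal rates and states identified up to relabeling. Let $z$ have a full battery, a packet of age zero and distinct positive AoIs. If $A(z)<0<A(z+\tau)$ for some $\tau>0$, then a timer is needed.
\end{lemma}

\begin{Proof}
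Suppose that a packet of the oldest source, whose AoI is $L$, finds the battery full. Let $z'$ be the state after sending it. A policy that does not transmit now has $\ell\geq L$ at least until the next arrival. Its first transmission empties the battery and the buffer, and leaves lags at least those of $z'$, up to relabeling. So its value of $v$ is at least $v(z')+L/\nu$. Since $H-v$ is bounded, $\pi$ transmits at such an arrival whenever $L$ exceeds some $L_0$.

Consider these arrivals: none for a time $L_0$, then energy until the battery is full, then a packet of the oldest source. This leaves the buffer empty. Under MAF, repeat it until the source being served is that of $z$. After another silence of length $L_0$, let an energy unit and then a packet of the currently oldest source arrive, $N$ times in a row. Each packet is sent at once. Prescribing these arrival times within small windows, followed by one more energy unit and packet, brings the state arbitrarily close to $z$. There $\pi$ holds the packet. Small neighborhoods of $z$ are thus recurrent, and Lemma~\ref{lem:test} applies.
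\end{Proof}

\begin{theorem}\label{thm:multi}
Let $f(a)=a$, $B=1$ and $q=0$. A timer is needed in both of the following cases.
\begin{enumerate}
\item[(a)] MAF scheduling with $N=2$, $\lambda_{d,1}=1$ and $\lambda_{d,2}=\lambda_e=n$, for all sufficiently large $n$.
\item[(b)] Free scheduling with $N\geq5$, $\lambda_{d,j}=1$ for all $j$, and $\lambda_e=5$.
\end{enumerate}
\end{theorem}

\begin{Proof}
(a) The zero-wait policy bounds $g$ uniformly in $n\geq1$, so the constants $K$ of Lemma~\ref{lem:large} do not depend on $n$. Let $z$ have zero ages, a full battery and a packet of source $1$. We show that $A(z)<0<A(z+\tau)$ for some $\tau$. Lemma~\ref{lem:reach} then applies to a nearby state.

Let $G(s)$ be the value of $H$ at $z+s$ with the packet removed, and $S(s)$ its value after sending from $z+s$. Put $R=G-S$ and $Y(s)=G(s)-H(z+s)\geq0$. As in (\ref{eq:YB}),
\begin{align}\label{eq:Yn}
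Y(s)=2n\int_0^\infty e^{-(2n+1)t}\max\{R,Y\}(s+t)\,dt.
\end{align}
Without the packet, both sources must wait for a packet of source $1$, so $G(s)\geq2s-K$. After sending, source $2$ can be refreshed in mean time at most $2/n$, and source $1$ in a further $1+1/n$. So $S(s)\leq(1+5/n)s+K$ by (\ref{eq:upper}). For $n\geq10$, it follows that $R\geq1$ beyond some $s_0$ independent of $n$.

By (\ref{eq:Yn}), $Y(s_0)\geq1/2$ and $Y'\leq Y$. Thus $Y(0)\geq\eta:=e^{-s_0}/2$. If $A=R-Y$ were nonpositive on the whole ray, iterating (\ref{eq:Yn}) would give $Y=0$. Hence $A(z+\tau)>0$ for some $\tau$.

Let $\psi(t)$ be the value of $H$ when source $1$ is being served, the battery and buffer are empty, and $(a_1,a_2)=(t,0)$. It is concave, as a limit of infima of affine functions. Since $\psi(t)\geq t-K$, its slope is everywhere at least $1$. Following $\pi$ until source $2$ transmits gives
\[
S(0)\geq\min_{t\geq0}\{t^2-gt+\psi(t)\}=u^2-gu+\psi(u)
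\]
for some $u\in[0,g]$. If $gu<\eta$, then $H(z)=G(0)-Y(0)\leq\psi(0)-\eta<S(0)$, as required.

Otherwise $u$ is bounded away from zero, and the slope of $\psi$ beyond $u$ is at most $\psi(u)/u\leq K$. From $z$, hold until time $u$, transmit at the next arrival, wait for energy, and then send the next packet of source $2$. This ends at time $u+\zeta$, with $\E\zeta^2=O(n^{-2})$. The age $X$ of the packet held at time $u$ is the minimum of $u$ and an $\exp(1)$ variable. By (\ref{eq:id}),
\[
H(z)\leq\E\big[(u+\zeta)^2-gu+\psi(X+\zeta)\big]\leq u^2-gu+\psi(u)-\E(u-X)+O(1/n).
\]
Since $\E(u-X)=u-1+e^{-u}$ is bounded away from zero, $H(z)<S(0)$ for large $n$.

(b) From an empty battery and buffer, the least mean time to refresh one of $k$ given sources is
\[
m_k=\E\max\{\exp(5),\exp(k)\}=\frac1k+\frac k{5(k+5)}.
\]
The least mean sum of their $k$ refresh times is therefore $C_k=\sum_{i\leq k}im_i$. Write $m=m_1=31/30$, and note that $60m=62$.

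Let $z$ have a full battery, a packet of source $1$ of age zero, and AoIs $(1,61,0,\dots,0)$. Let $z^\circ$ be the state after sending this packet. Increasing all ages by $t$ adds $t\,\E\sum_jT_j$ to the lag cost of a fixed policy. We have $v(z^\circ)=61m$, and serving source $2$ first gives
\begin{align}\label{eq:send}
v(z^\circ+t)\leq61m+t\Sigma,\qquad\Sigma=Nm+C_{N-1}.
\end{align}

Now take a policy of the finite family from $z$, and let $l>0$ be its first transmission time. For each $j$, this transmission carries a new packet of source $j$ with probability at most $\E l$, the mean number of such packets by time $l$. Let $P_2$ and $P_3$ be the probabilities that it serves source $2$ and a source $j\geq3$, respectively. The lag cost at $z$ is at least
\[
62\,\E l+61m-60mP_2+mP_3\geq61m.
\]
Equality requires $P_3=0$. It also requires that the other one of sources $1$ and $2$ is then served in mean time $m$. That source must be served next, since an earlier transmission empties the battery and delays it with positive probability.

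For a policy with equality, the mean sum of the refresh times remaining after $l$ is at least $\Sigma$ if it sent the initial packet. Otherwise, which has probability at most $2\E l$, this sum is at least $(N-1)m+C_{N-2}$. Hence
\[
\E\sum_jT_j-\Sigma\geq\big[N-2m-2(N-1)m_{N-1}\big]\E l=\Big[N-\frac{61}{15}-\frac{2(N-1)^2}{5(N+4)}\Big]\E l>0,
\]
because the bracket equals $2/9$ at $N=5$ and increases with $N$.

So each of the finitely many policies either costs more than $61m$ at $t=0$, or has slope greater than $\Sigma$. By (\ref{eq:send}), $v(z+t)>v(z^\circ+t)$ for some small $t>0$.

Lower $a_1$ slightly. This preserves the last inequality and leaves $z^\circ$ unchanged. Waiting for source $2$ and then serving source $1$ now costs $61+a_1+ma_1<61m$, so $v(z)<v(z^\circ)$. Both strict inequalities survive a perturbation that makes the AoIs distinct and positive. Since $v$ is homogeneous in the ages and $H-v$ is bounded, scaling all ages by a large $M$ gives $A(Mz)<0<A(Mz+Mt)$. Lemma~\ref{lem:reach} completes the proof.
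\end{Proof}

\section{Numerical Evaluations}

A simple arrival-driven rule illustrates the results for $N=B=1$ and $f(a)=a$. After a delivery, ignore the packets generated in the next $\gamma$ time units. Send any other packet as soon as energy allows. Not waiting after an erasure follows \cite{arafa-erasure}. Let $r=q/p$ and
\begin{align*}
m&=\frac1\lambda+\frac1\mu-\frac1\nu,&m_\gamma&=\gamma+\frac1\lambda+e^{-\mu\gamma}\Big(m-\frac1\lambda\Big),\\
s&=\frac1{\lambda^2}+\frac1{\mu^2}-\frac1{\nu^2},&s_\gamma&=\gamma m_\gamma-\frac{\gamma^2}2+\frac1{\lambda^2}+e^{-\mu\gamma}\Big(s-\frac1{\lambda^2}\Big).
\end{align*}
The first attempt after a delivery takes a time with mean $m_\gamma$ and second moment $2s_\gamma$. Later attempts have mean $m$ and second moment $2s$. The renewal-reward theorem gives
\[
J=(pe^{-\mu\gamma}+q)\frac\lambda{\nu^2}+\frac{s_\gamma+r(mm_\gamma+s)+r^2m^2}{m_\gamma+rm},
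\]
where the first term is the mean age of a delivered packet. The table compares this rule with the best threshold policy of \cite{source}, at $\mu=1$.

\begin{center}
\begin{tabular}{cc|cc|cc}
&&\multicolumn{2}{c|}{Threshold policy}&\multicolumn{2}{c}{Arrival-driven rule}\\
$\lambda$&$q$&threshold&AoI&$\gamma$&AoI\\\hline
1&0&0&1.417&0.40&1.388\\
1&0.5&0&2.917&0.40&2.904\\
10&0&0.90&1.001&0.85&0.940\\
10&0.5&0&2.084&0.85&2.010
\end{tabular}
\end{center}

In three of the four rows the best threshold is zero, yet declining packets still lowers the AoI. The last column is only an upper bound on $J^*$.

\section{Conclusions}

For concave age penalties, a sensor with Poisson energy and data loses nothing by acting only at arrivals, provided that it serves one source, or equal-rate sources in MAF order. Removing concavity, equal rates or MAF scheduling can each make a timer necessary.

Theorems~\ref{thm:converse} and~\ref{thm:multi} show strict gains but do not estimate them, and these gains may be very small. Their size remains open, as do free scheduling with two to four sources and sensors that retain erased packets.

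\end{document}
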